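\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1:}}

\title{The Critical Sample Size for Inference on the Rank of a Large Gaussian Mean Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many observations are needed to reject $\mathrm H_0:\rank(\Pi)\le r$ when the $m\times k$ matrix $\Pi$ is large and its estimator has an unstructured covariance matrix. We assume i.i.d.\ Gaussian data, $k\to\infty$ with $k-r$ bounded, covariance eigenvalues bounded away from zero and infinity, and an $(r+1)$th singular value at least of order $\sqrt{k/n}$. For each alternative we give a variational formula for a critical sample size $n^*$. The power envelope tends to one if $n\ge(1+\epsilon)n^*$ and is bounded away from one if $n\le(1-\epsilon)n^*$. No Kronecker structure, independence across entries or limiting spectrum is required. For testing singularity of a square matrix with $n/k\to\infty$, we also construct a test that uses neither the alternative nor the covariance matrix. It attains the critical sample size for symmetric data with a positive definite mean. It needs at most twice the critical sample size when the rows are independent and the mean is well conditioned. In that case $2n^*$ is asymptotically the growth rate of an iterated efficient GMM variance formula.
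\end{abstract}

\section{Introduction}

Questions about identification, or about the number of factors, types or sorting dimensions in a model, often come down to the hypotheses
\begin{equation}\label{hyp}
\mathrm H_0:\rank(\Pi)\le r\qquad\text{v.s.}\qquad \mathrm H_1:\rank(\Pi)>r
\end{equation}
for an $m\times k$ matrix $\Pi$ with $m\ge k>r$. Chen and Fang (2019) argue that a test of \eqref{hyp} should be valid on the whole null, and should not require the covariance matrix $\Omega$ of the estimator to be a Kronecker product. Their simulations also show that power falls as more singular values of $\Pi$ become small, even when the smallest one is held fixed. Their theory is for fixed dimensions, and they leave large matrices open.

This raises a question that precedes the choice of a test. Given an alternative $\Pi_0$ and a covariance matrix $\Omega_0$, how many observations does it take before \emph{some} valid test rejects with probability near one? In fixed dimensions it suffices that the Mahalanobis distance from $\sqrt n\Pi_0$ to the null diverges. In large dimensions this is false, because a mixture of distant null distributions can imitate the alternative.

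We answer the question, including the constant, for i.i.d.\ Gaussian data. The restrictions, stated in Assumption \ref{ass}, are that $k\to\infty$ with $k-r$ bounded, that $\Omega_0$ is well conditioned, and that $\sigma_{r+1}(\Pi_0)$ is at least of order $\sqrt{k/n}$ in units of the noise. For $r=k-1$ the answer is
\begin{equation}\label{nintro}
n^*=\min_{W:\ \sym(W\Pi_0)\succ0}\ \max_{R\succeq0,\,R\ne0}\
\frac{E\tr[(\sym(WG)R)^2]}{\tr[(\sym(W\Pi_0)R)^2]}~,
\end{equation}
where $\mathrm{vec}(G)\sim N(0,\Omega_0)$ and $\sym(A)=(A+A^\top)/2$. Theorem \ref{thm1} shows that a consistent test exists above $n^*$ and that none exists below it. The number $n^*$ is not a function of the singular values of $\Pi_0$ and the spectrum of $\Omega_0$. It also depends on how the two are aligned.

The two halves of the theorem meet because of a duality. One way to establish full rank is to choose weights $W$ and show that $\sym(W\Pi)$ is positive definite. The inner maximum in \eqref{nintro} is a sample size beyond which this succeeds. The first order condition for the best $W$ says that a certain random perturbation of $\Pi_0$ is nearly singular. That perturbation cannot be detected consistently when $n$ is below $n^*$. Hence no other method of establishing rank can lower the threshold.

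As usual for a power envelope, the test behind Theorem \ref{thm1} is tailored to the alternative. Theorem \ref{thm2} gives a single data-based test of singularity for square matrices, with $\Omega$ unknown and $n/k\to\infty$. For symmetric data with a positive definite mean, its threshold is optimal. For independent heteroskedastic rows and a well conditioned mean, its threshold is within a factor of two of $n^*$.

The rank tests of Anderson (1951), Cragg and Donald (1997), Robin and Smith (2000) and Kleibergen and Paap (2006) are designed for fixed dimensions. Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) compute power bounds for a closely related problem in low dimensions under Kronecker covariance. Cui, Li, Li and Xue (2024) propose rank tests for large matrices. Sharp detection thresholds are known for a low rank signal in white noise: see Onatski, Moreira and Hallin (2013), Montanari, Reichman and Zeitouni (2017), Perry, Wein, Bandeira and Moitra (2018) and Chevreuil and Loubaton (2018). We use their second moment method, and for $\Omega_0=I$ our threshold essentially reduces to that of the spiked Wigner model. Guionnet, Ko, Krzakala and Zdeborov\'a (2022) and De and Kunisky (2025) allow independent entries with unequal variances, for a signal drawn from a given prior. Bandeira, Cipolloni, Schr\"oder and van Handel (2024) locate outliers in nonhomogeneous Gaussian models. In our problem the entries may be dependent, the null is composite, and the prior is not given. Finding that prior is the main step. Our power analysis relies on a theorem of Bandeira, Boedihardjo and van Handel (2023).

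We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $\langle A,B\rangle=\tr(A^\top B)$, and $\sigma_j(A)$ for the $j$th largest singular value. Limits are along sequences in which $m,r,n,\Pi_0$ and $\Omega_0$ may depend on $k$. The positive constants $c,C$ may change from line to line and depend only on the fixed constants in the statement at hand. A sequence of laws $\mathbb Q$ is contiguous to $\mathbb P$ if events whose $\mathbb P$-probabilities tend to zero also have $\mathbb Q$-probabilities tending to zero.

Section \ref{sec2} gives two examples and describes the data-based test. Section \ref{sec3} states the results, and Section \ref{sec4} concludes. Appendix \ref{appA} contains the main proofs and Appendix \ref{appB} the supporting lemmas.

\section{Motivations, Overview and Implementation}\label{sec2}

Let $Z_1,\dots,Z_n$ be i.i.d.\ $m\times k$ matrices with $\mathrm{vec}(Z_i)\sim N(\mathrm{vec}(\Pi),\Omega)$. Fix $\alpha\in(0,1)$. The power envelope at an alternative $(\Pi_0,\Omega_0)$ is
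\[
\beta^*=\sup\{E_{\Pi_0,\Omega_0}[\psi]:\ E_{\Pi,\Omega_0}[\psi]\le\alpha\text{ whenever }\rank(\Pi)\le r\}~,
\]
where $\psi$ ranges over all randomized tests. When $\Omega=\Omega_0$ is known, a sufficient statistic is
\[
X=n^{-1/2}\sum_{i=1}^nZ_i=\sqrt n\,\Pi+G~,\qquad \mathrm{vec}(G)\sim N(0,\Omega_0)~.
\]

A standard second moment calculation explains why every singular value matters. Take $m=k$, $r=k-1$, $\Omega_0=I$ and $\sqrt n\Pi_0=\diag(s_1,\dots,s_k)\succ0$, and put $g=\sum_js_j^{-2}$. Let $y$ have entries $\pm(gs_j)^{-1/2}$ with independent fair signs. Then $\sqrt n\Pi_0-yy^\top$ is singular, since $\sum_jy_j^2/s_j=1$. The likelihood ratio of this null mixture to the alternative has second moment $E\exp\{(y^\top z)^2\}$, where $z$ is an independent copy of $y$. Since $y^\top z$ is sub-Gaussian with variance proxy $1/g$, this is at most $(1-2/g)^{-1/2}$ when $g>2$. Hence
\[
\beta^*\le\alpha+\tfrac12\{(1-2/g)^{-1/2}-1\}^{1/2}~.
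\]
If $d$ singular values of $\Pi_0$ equal $\delta$, then $g\ge d/(n\delta^2)$. So every valid test must eventually lose its power as $d$ grows.

For general $\Omega_0$ the singular values no longer suffice. Suppose the entries are independent, with variance $9$ in the upper left $(k/2)\times(k/2)$ block and variance $1$ elsewhere. Proposition \ref{pro3} below gives
\[
n^*\sim\frac{(5+\sqrt{17})k}{4\delta^2}\ \text{ for }\ \Pi_0=\delta\begin{bmatrix}I&0\\0&I\end{bmatrix},
\qquad
n^*\sim\frac{k}{\delta^2}\ \text{ for }\ \Pi_0=\delta\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
The two alternatives have the same singular values and the same noise, but the first needs about $2.3$ times as many observations.

Our tests rest on a bias correction for matrix inversion. Let $A=P+H$, where $P$ is symmetric and $H$ is symmetric Gaussian noise, and let $\cS(Y)=E[HYH]$. A bounded solution $R$ of
\begin{equation}\label{dyson}
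R^{-1}=A+\cS(R)
\end{equation}
behaves on average like $P^{-1}$. Its existence is therefore evidence that $P$ is invertible. Equation \eqref{dyson} is the matrix Dyson equation (Ajanki, Erd\H os and Kr\"uger, 2019) with the sign of $\cS$ reversed, in the spirit of free deconvolution (Arizmendi, Tarrago and Vargas, 2020). For $m=k$ and $r=k-1$, the resulting test $\psi_n$ is as follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\sc Step 1:} Form $A_i=k^{-1/2}\begin{bmatrix}0&Z_i\\Z_i^\top&0\end{bmatrix}$, their average $\bar A$, and $A=\sqrt n\bar A$. Let $p=2k$.

\smallskip
{\sc Step 2:} Set $\hat\cS(Y)=\frac1{n-1}\sum_{i=1}^n(A_i-\bar A)Y(A_i-\bar A)$ and $\eta=p^{-1/4}+(p/n)^{1/4}$.

\smallskip
{\sc Step 3:} Reject if there is an invertible symmetric $R$ with
\[
\|R\|\le\log(1/\eta)\quad\text{and}\quad\|R^{-1}-\hat\cS(R)-A\|\le\eta~.
\]}}
\medskip

\noindent The tolerances are chosen for the proofs. We make no claim about their finite sample calibration or about the cost of computing Step 3.

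\section{The Inferential Framework}\label{sec3}

We first define the critical sample size and state the main theorem. We then present its two ingredients, a null mixture and a test, and finally evaluate the formula under heteroskedasticity.

\subsection{The Critical Sample Size}

\begin{ass}\label{ass}
For a fixed $K\ge2$: (i) $k\to\infty$, $m\ge k$ and $1\le k-r\le K$; (ii) $I\preceq\Omega_0\preceq KI$; (iii) $n\sigma_{r+1}^2(\Pi_0)\ge k/K$.
\end{ass}

There is no upper bound on $m$ or on $\|\Pi_0\|$. Invertible row and column transformations preserve rank, so a covariance matrix within constant factors of any positive definite Kronecker product can first be brought to the form (ii).

\begin{defn}
Let $p=r+1$, and let the $k\times p$ matrix $B$ consist of orthonormal right singular vectors of $\Pi_0$ for its $p$ largest singular values. The \emph{critical sample size} $n^*$ is given by \eqref{nintro} with $\Pi_0B$ and $GB$ in place of $\Pi_0$ and $G$. Here $W$ is $p\times m$ and $R$ is $p\times p$.
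\end{defn}

\begin{thm}\label{thm1}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If $\limsup n/n^*<1$, then $\limsup\beta^*<1$.
\item[(ii)] If $\liminf n/n^*>1$, then $\beta^*\to1$. More precisely, there are tests depending on $(\Pi_0,\Omega_0)$ whose power tends to one and whose size tends to zero. If $n/k\to\infty$, the size may be taken over all $\Pi$ with $\rank(\Pi)\le r$ and all $\Omega\preceq KI$.
\end{itemize}
\end{thm}

In part (i), the Mahalanobis distance from the alternative to the null is at least of order $\sqrt k$. Each single null distribution is thus easy to reject. By Lemma \ref{lem1}(i) below, $n^*$ is of order $\sum_{j\le r+1}\sigma_j^{-2}(\Pi_0)$. Assumption \ref{ass}(iii) therefore holds on both sides of the threshold whenever a fixed fraction of these singular values lie within a bounded factor of $\sigma_{r+1}(\Pi_0)$.

\begin{defn}
For a centered Gaussian symmetric $p\times p$ matrix $H$, let $\cS_H(Y)=E[HYH]$, and let $\rho(H)$ be the norm of $\cS_H$ as an operator on $p\times p$ matrices with the Frobenius norm. We call a sequence of such matrices \emph{flat} if $E\langle H,Y\rangle^2\le C\|Y\|_F^2/p$ for all $Y$, with $C$ independent of $p$.
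\end{defn}

The next lemma shows that the optimal weights exist and are regular, and it records their first order condition.

\begin{lem}\label{lem1}
Let $\Theta$ be $m\times p$ of rank $p$, and let $g=\tr[(\Theta^\top\Theta)^{-1}]$. Let $G$ be a centered Gaussian $m\times p$ matrix with covariance between $I$ and $KI$. For $W$ with $P=\sym(W\Theta)\succ0$, put
\[
\hat W=P^{-1/2}W~,\qquad \hat H=\sym(\hat WGP^{-1/2})~,\qquad \rho_W=\rho(\hat H)~.
\]
Let $\rho=\inf_W\rho_W$ and $W_0=(\Theta^\top\Theta)^{-1/2}\Theta^\top$.
\begin{itemize}
\item[(i)] The infimum is attained, and $g/8\le\rho\le\rho_{W_0}\le Kg$.
\item[(ii)] Suppose $\sigma_p^2(\Theta)\ge p/K$ and $\rho\ge c_0$ for a fixed $c_0>0$. For large $p$, a minimizer can be scaled so that $\|P^{-1}\|+\|\hat W\|^2\le Cp^{-1/2}$. In particular $\hat H$ is flat. Moreover, there is an invertible $F$ with
\begin{equation}\label{foc}
E[GF\hat H]=\rho\,\Theta F~,\qquad \|F\|^2\le C\|F\|_F^2/p~.
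\end{equation}
\end{itemize}
\end{lem}

By Lemma \ref{lemB1}(i), the value of $\rho$ for the pair $(\sqrt n\Pi_0B,\,GB)$ is $n^*/n$.

\subsection{The Null Mixture}

The perturbation $yy^\top$ of Section \ref{sec2} is replaced by the covariance of the noise with a random quadratic form. It need not have low rank.

\begin{pro}\label{pro1}
Let $G$ be a centered Gaussian matrix, and let $H$ be a flat $p\times p$ matrix that is linear in $G$. Suppose $p\to\infty$ and $\rho=\rho(H)\ge1+\epsilon$ for a fixed $\epsilon>0$. For $y\in\mathbf R^p$ define
\begin{equation}\label{Delta}
\Delta(y)=\frac1{2\rho}E\big[G\,(y^\top Hy-\tr H)\big]~.
\end{equation}
If $y\sim N(0,I_p)$ is drawn independently of $G$, then the law of $G-\Delta(y)$ is contiguous to that of $G$.
\end{pro}

The link with rank is \eqref{foc}. For $H=\hat H$, the vector $\Delta(y)Fy$ is a cubic polynomial in $y$, and \eqref{foc} says that the linear term of its Hermite expansion is exactly $\Theta Fy$. The remainder is small, so $Fy$ is almost a null vector of $\Theta-\Delta(y)$.

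\subsection{The Tests}

Consider any i.i.d.\ Gaussian symmetric $p\times p$ matrices $A_1,\dots,A_n$, with $p\to\infty$. Write $A=\sqrt n\bar A=P+H$ with $P=E[A]$, and let $\cS=\cS_H$. We use $\hat\cS$ and $\eta$ in one of two ways. Either $n/p\to\infty$ and they are given by Step 2, or $\cS$ is known, $\hat\cS=\cS$ and $\eta=p^{-1/4}$. Let $\psi$ be the test in Step 3, and let $\psi^+$ be the test that also requires $R\succ0$.

\begin{pro}\label{pro2}
Let $H$ be flat.
\begin{itemize}
\item[(i)] $E[\psi]\to0$ uniformly over singular $P$, and $E[\psi^+]\to0$ uniformly over $P$ that are not positive definite. The convergence is also uniform over laws of $H$ with a given flatness constant.
\item[(ii)] Let $P$ be invertible and $\mathcal T(Y)=\cS(P^{-1}YP^{-1})$. Suppose that $\|P^{-1}\|\le C$ and $\|\mathcal T^j(I)\|\le C(1-\epsilon)^j$ for all $j\ge0$, with $\epsilon>0$ fixed. Then $E[\psi]\to1$. If $P\succ0$, then also $E[\psi^+]\to1$.
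\end{itemize}
\end{pro}

Theorem \ref{thm1}(ii) follows by applying $\psi^+$ to suitably weighted data. The test $\psi_n$ of Section \ref{sec2} uses no weights. For invertible $\Pi_0$, its threshold is
\[
n^\circ=\text{the spectral radius of the map }\ R\mapsto\Pi_0^{-1}E[GRG^\top]\Pi_0^{-\top}\ \text{ on symmetric matrices.}
\]

\begin{thm}\label{thm2}
Let $m=k\to\infty$, $r=k-1$ and $n\sigma_k^2(\Pi_0)\ge k/K$ for a fixed $K\ge2$.
\begin{itemize}
\item[(i)] Let $n/k\to\infty$. Then $E_{\Pi,\Omega}[\psi_n]\to0$ uniformly over singular $\Pi$ and over $\Omega\preceq KI$, singular or not. If $\Omega_0\preceq KI$, $E(a^\top Gb)^2\ge1/K$ for all unit vectors $a,b$, and $\liminf n/n^\circ>1$, then $E_{\Pi_0,\Omega_0}[\psi_n]\to1$.
\item[(ii)] Suppose that the $Z_i$ are symmetric, $\Pi_0\succ0$, and $\|Y\|_F^2\le E\langle G,Y\rangle^2\le K\|Y\|_F^2$ for all symmetric $Y$. Let $\limsup n/n^\circ<1$. Then any tests of level $\alpha$ over the symmetric singular matrices have power asymptotically bounded away from one, even if $\Omega_0$ is known.
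\end{itemize}
\end{thm}

The covariance condition in (ii) implies those in (i). Hence $n^\circ$ is the critical sample size of the symmetric problem, and the single test $\psi_n$ attains it at all these alternatives when $n/k\to\infty$. This holds although $\Omega_0$ has order $k^4$ unknown entries.

\subsection{Illustration: Heteroskedastic Moment Conditions}

Let $r=k-1$, and let the rows of $G$ be independent with covariance matrices $\Sigma_1,\dots,\Sigma_m$. For $R\succ0$ define
\[
\mathcal D(R)=\diag\big(\tr(\Sigma_1R),\dots,\tr(\Sigma_mR)\big)~,\qquad
\mathcal V(R)=\big(\Pi_0^\top\mathcal D(R)^{-1}\Pi_0\big)^{-1}~.
\]
If a coefficient vector $b$ has mean zero and variance $R$ and is independent of $G$, then $Gb$ has variance $\mathcal D(R)$. In turn, $\mathcal V(R)$ is the efficient GMM variance for moments with that variance and Jacobian $\Pi_0$. The map $\mathcal V$ is monotone and homogeneous of degree one. Thus $\|\mathcal V^j(I)\|$ is submultiplicative, and $\lambda=\lim_j\|\mathcal V^j(I)\|^{1/j}$ exists.

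\begin{pro}\label{pro3}
If $I\preceq\Sigma_i\preceq KI$ for all $i$ and $\sigma_1(\Pi_0)\le K\sigma_k(\Pi_0)$, then $n^*=\{1+O(k^{-1/2})\}\lambda/2$.
\end{pro}

If all $\Sigma_i$ equal $\Sigma$, then $\lambda=\tr[\Sigma(\Pi_0^\top\Pi_0)^{-1}]$. The threshold is then where the inverse of the concentration matrix $n\Sigma^{-1/2}\Pi_0^\top\Pi_0\Sigma^{-1/2}$ has trace two. If $m=k$, then $\mathcal V$ is linear and $\lambda=n^\circ$, so $n^\circ\sim2n^*$. If in addition the entries are independent with variances $s_{ij}$, then $\lambda$ is the spectral radius of the product of the matrices $[s_{ij}]$ and $[(\Pi_0^{-1})_{ij}^2]$. This gives the second example of Section \ref{sec2}.

\section{Conclusion}\label{sec4}

For Gaussian data with a well conditioned but otherwise arbitrary covariance matrix, we have located the sample size at which the rank of a large matrix can first be established consistently, under Assumption \ref{ass}. One optimization over weights yields both the test and the null mixture that shows it cannot be improved. We have not treated non-Gaussian data, growing $k-r$, or the window $n/n^*\to1$. Outside the symmetric positive definite case, we have not determined the best threshold among tests that do not depend on the alternative.

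\appendix
\section{Proofs of Main Results}\label{appA}

\pf{Proof of Lemma \ref{lem1}} Write $H=\sym(WG)$ and $\hat R=P^{1/2}RP^{1/2}$. By Lemma \ref{lemB1}(i),
\[
\rho_W=\max_{R\succeq0,\,R\ne0}\frac{E\tr(HRHR)}{\tr(PRPR)}~,\qquad\tr(PRPR)=\|\hat R\|_F^2~.
\]
For $R\succeq0$, the matrix $E[HRH]$ is monotone in the covariance of $G$. It therefore lies between $\mathcal E(R)$ and $K\mathcal E(R)$, where
\begin{equation}\label{white}
\mathcal E(R)=\tfrac14\{\tr(R)WW^\top+\tr(W^\top RW)I+WW^\top R+RWW^\top\}
\end{equation}
is its value under identity covariance. Note that $\langle R,\mathcal E(R)\rangle=\frac12\{\tr(R)\tr(W^\top RW)+\|RW\|_F^2\}$. Let $N=\hat W\Theta P^{-1/2}$. Since $\sym(N)=I$, we have $\|N^{-1}\|\le1$.

For part (i), take $\hat R=\hat W\hat W^\top/\|\hat W\hat W^\top\|_F+P^{-1}/\|P^{-1}\|_F$. Then $\|\hat R\|_F\le2$, $\tr R\ge\|P^{-1}\|_F$ and $\tr(W^\top RW)\ge\|\hat W\hat W^\top\|_F$. It follows that
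\begin{equation}\label{coer}
8\rho_W\ge\|P^{-1}\|_F\|\hat W\hat W^\top\|_F\ge\|P^{-1/2}N^{-1}\hat W\|_F^2\ge g~.
\end{equation}
The last step holds because $P^{-1/2}N^{-1}\hat W$ is a left inverse of $\Theta$. For $W_0$ we have $W_0W_0^\top=I$ and $P=(\Theta^\top\Theta)^{1/2}$, so $E\tr(HRHR)\le K(\tr R)^2\le Kg\|\hat R\|_F^2$.

To see that the infimum is attained, scale $W$ so that $\|P^{-1}\|_F=1$. On a sublevel set of $\rho_W$, \eqref{coer} bounds $\hat W$. For unit $x$, the inequality $1=x^\top Nx\le\|\hat W\Theta\|\|P^{-1/2}x\|$ then bounds $P$. Since also $P\succeq I$, the sublevel set is compact.

For part (ii), let $W$ be a minimizer and note that $c_0\le\rho\le Kg\le K^2$. For nonzero $x,a$, the variable $x^\top Ha=\langle G,W^\top\sym(xa^\top)\rangle$ has positive variance, because $W^\top$ is injective. So $\cS_{\hat H}$ maps nonzero positive semidefinite matrices to positive definite ones. By the Perron--Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1), its top eigenvalue on symmetric matrices is simple, with eigenvector $\hat R\succ0$. Hence $\rho_W$ is differentiable in $W$. Its derivative in a direction $D$ is a positive multiple of $E\tr(DGRHR)-\rho\tr(D\Theta RPR)$. The eigenvalue equation and the first order condition thus read
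\begin{equation}\label{eqs}
E[HRH]=\rho PRP~,\qquad E[GRH]=\rho\,\Theta RP~.
\end{equation}
Since $G^\top W^\top=2H-WG$, they imply $E[G^\top W^\top RH]=\rho\,\Theta^\top W^\top RP$.

Scale $R$ and $W$ so that $\tr R=\tr(W^\top RW)=1$. Then $E[GRG^\top]\preceq KI$ and $E[G^\top W^\top RWG]\preceq KI$. By the Cauchy--Schwarz inequality and \eqref{eqs},
\[
\rho^2(a^\top\Theta RPb)^2\le K\|a\|^2\rho\,b^\top PRPb~,\qquad
\rho^2(a^\top\Theta^\top W^\top RPb)^2\le K\|a\|^2\rho\,b^\top PRPb
\]
for all conformable $a,b$. Choose $Pb=\Theta^\top a$ in the first inequality and $Pb=W\Theta a$ in the second. This gives
\begin{equation}\label{cs}
\rho\|\Theta R\Theta^\top\|\le K~,\qquad\rho\|R^{1/2}W\Theta\|^2\le K~.
\end{equation}
In particular $\|R\|\le K/(\rho\sigma_p^2(\Theta))\le C/p$.

Since $\|W^\top Rx\|\le\|R\|^{1/2}\|x\|$, the matrix $WW^\top R+RWW^\top$ lies between $\pm\|R\|^{1/2}(I+WW^\top)$. For large $p$, \eqref{white} and \eqref{eqs} therefore yield
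\begin{equation}\label{two}
\tfrac18(I+WW^\top)\preceq\rho PRP\preceq K(I+WW^\top)~.
\end{equation}
The left inequality says that $P^{-2}+P^{-1}WW^\top P^{-1}\preceq8\rho R$. Hence $\|P^{-1}\|\le Cp^{-1/2}$ and, by \eqref{cs}, $\|W^\top P^{-1}W\Theta\|^2\le8K$. As $W^\top P^{-1}W\Theta=\hat W^\top NP^{1/2}$, we get $\|\hat W\|^2\le8K\|P^{-1}\|\le Cp^{-1/2}$. Flatness follows from $E\langle\hat H,Y\rangle^2\le K\|\hat W\|^2\|P^{-1}\|\|Y\|_F^2$.

Finally, let $F=RP^{1/2}=P^{-1/2}\hat R$. The identity in \eqref{foc} is the second equation in \eqref{eqs}. The right inequality in \eqref{two} gives $\|\hat R\|\le Cp^{-1/2}$. Thus
\begin{equation}\label{Fb}
\|F\|\le Cp^{-3/4}~,\qquad 1=\tr(FP^{-1/2})\le Cp^{1/4}\|F\|_F~,
\end{equation}
which proves the inequality in \eqref{foc}.\qed

\pf{Proof of Proposition \ref{pro1}} Let $\xi_y=(y^\top Hy-\tr H)/(2\rho)$, which is a linear functional of $G$. For fixed $y$, the law of $G-\Delta(y)$ has density $L_y=\exp(-\xi_y-\frac12E_G\xi_y^2)$ with respect to that of $G$. With $N_y$ as in Lemma \ref{lemB2} and $T_y=N_y/(2\rho^2)$,
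\[
E_G[L_yL_z]=\exp(E_G[\xi_y\xi_z])=\exp\{\tfrac12(z^\top T_yz-\tr T_y)\}~.
\]
Let $\theta=(1+\epsilon/2)/(1+\epsilon)<1$. For fixed $u>0$, let $\mathcal Y=\{y:\|T_y\|\le\theta,\ \|T_y\|_F\le u\}$. Since $\theta\rho\ge1+\epsilon/2$, Lemma \ref{lemB2} gives $\limsup\Pr(y\notin\mathcal Y)\le C/u^2$. For $y\in\mathcal Y$, integrating over $z\sim N(0,I_p)$ gives
\[
E_zE_G[L_yL_z]=\det(I-T_y)^{-1/2}e^{-\tr(T_y)/2}\le C_u\equiv\exp\Big\{\frac{u^2}{4(1-\theta)}\Big\}~.
\]
So $E_y[1_{\mathcal Y}(y)L_y]$ has second moment at most $C_u$. By the Cauchy--Schwarz inequality, for any Borel set $\mathcal B$,
\[
\Pr(G-\Delta(y)\in\mathcal B)\le\Pr(y\notin\mathcal Y)+\{C_u\Pr(G\in\mathcal B)\}^{1/2}~.
\]
Let $p\to\infty$ and then $u\to\infty$.\qed

\pf{Proof of Proposition \ref{pro2}} Let $b=\log(1/\eta)$. Then $\eta\to0$, $\eta\ge p^{-1/4}$, $b\le\log p$ and $b^3\sqrt\eta\to0$. Write $H=\sum_lg_lJ_l$ with independent standard normal $g_l$ and fixed symmetric $J_l$. By Lemma \ref{lemB3}, we may disregard the event on which the bound $\|\hat\cS(Y)-\cS(Y)\|\le C\eta^2\|Y\|$ fails for some symmetric $Y$.

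\emph{Part (i).} By Lemma \ref{lemB1}(iv), the set $\{\cS(R):R=R^\top,\|R\|\le b\}$ has an $\eta$-net $\mathcal N$ in operator norm with $\log|\mathcal N|\le Cp^{1/2}\log^3p$. For $U\in\mathcal N$, let $\mathcal A_U$ be the set of symmetric $A$ for which some invertible symmetric $R$ satisfies
\[
\|R\|\le b~,\qquad\|A+U-R^{-1}\|\le3\eta~,\qquad\|\cS(R)-U\|\le\eta~.
\]
For $\psi^+$ we also require $R\succ0$. For large $p$, rejection implies $A\in\mathcal A_U$ for some $U\in\mathcal N$.

Fix $U$ with $\mathcal A_U$ nonempty, and let $D$ be the operator norm distance from $A$ to $\mathcal A_U$. By flatness, $D$ is a $Cp^{-1/2}$-Lipschitz function of $(g_l)$. Gaussian concentration gives
\begin{equation}\label{conc}
\Pr(|D-E[D]|\ge\sqrt\eta)\le2e^{-cp\eta}\le2e^{-cp^{3/4}}~.
\end{equation}
We show that $E[D]>\sqrt\eta$ under the null for all large $p$. Then $\Pr(A\in\mathcal A_U)\le2e^{-cp^{3/4}}$, and a union bound over $\mathcal N$ completes the proof.

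Suppose instead that $E[D]\le\sqrt\eta$, and let $\chi=\min\{1,(3-D/\sqrt\eta)_+\}$. By \eqref{conc}, $\chi=1$ and $\nabla\chi=0$ outside an event of probability $2e^{-cp^{3/4}}$. Where $D\le3\sqrt\eta$, there is an $R$ as above with $\|A+U-R^{-1}\|\le4\sqrt\eta$. There $Q=(A+U)^{-1}$ exists, and
\[
\|Q\|\le2b~,\qquad\|Q-R\|\le8b^2\sqrt\eta~,\qquad\|\cS(Q)-U\|\le Cb^2\sqrt\eta~.
\]
Gaussian integration by parts gives
\[
E[\chi QH]=-E[\chi Q\cS(Q)]+\sum_lE[(\partial_l\chi)QJ_l]~.
\]
The last sum is $o(1)$ in norm, since $|\partial_l\chi|\le\|J_l\|/\sqrt\eta$, $\sum_l\|J_l\|_F^2\le Cp$, and $\nabla\chi\ne0$ has exponentially small probability. Multiply $Q(P+H+U)=I$ by $\chi$ and take expectations. We obtain
\[
\|E[\chi Q]\,P-I\|\le Cb^3\sqrt\eta+o(1)<1
\]
for large $p$, uniformly in $P$ and $U$. Thus $P$ is invertible, which contradicts the null for $\psi$. For $\psi^+$, the matrix $M=E[\chi Q]$ is positive definite. The symmetric matrix $M^{1/2}PM^{1/2}$ has the same eigenvalues as $MP$, and these lie in $(0,2)$. Hence $P\succ0$, again a contradiction.

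\emph{Part (ii).} Let $M=P^{-1}$. On an enlarged probability space, let $H_t=\sum_lw_l(t)J_l$, where the $w_l$ are independent Brownian motions with $w_l(1)=g_l$. Put
\[
Y_t=P+t\cS(M)+H_t~,\qquad0\le t\le1~.
\]
This interpolation is the method of characteristics; compare von Soosten and Warzel (2019).

We first bound $Y_t^{-1}$, using a factorization of the kind in Lehner (1999). With $L$ as in Lemma \ref{lemB4}, we have $L^*YL=\cS(Y)$ for every $p\times p$ matrix $Y$. The free model of $Y_t$ is therefore
\[
P+t\cS(M)+\sqrt t(L+L^*)=(I+\sqrt tML)^*P(I+\sqrt tML)~.
\]
Also $\|(ML)^j\|^2=\|\mathcal T^j(I)\|\le C(1-\epsilon)^j$. By the Neumann series, the free model has an inverse of norm at most $C$. Apply Lemma \ref{lemB4} with $u=p^{1/4}$ at each multiple $t$ of $p^{-2}$. Here $v\le Cp^{-1/2}$ and $\sigma\le C$, so the error in that lemma is $o(1)$. With probability tending to one, each entry of $H_t$ moves by at most $p^{-3/2}\log p$ between consecutive grid points, so $Y_t$ moves by $o(1)$ in norm. Hence, with probability tending to one, $R_t=Y_t^{-1}$ exists and $\|R_t\|\le C_1$ for all $t\le1$, for some constant $C_1$.

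Stop the process when $\|R_t\|$ reaches $C_1+1$. By It\^o's formula, $D_t=\cS(R_t-M)$ satisfies
\[
D_t=-\int_0^t\cS(R_s\,dH_s\,R_s)+\int_0^t\cS(R_sD_sR_s)\,ds~.
\]
For a unit vector $x$, the quadratic form of the first integral at $x$ is $\int\langle dH_s,R_s\cS(xx^\top)R_s\rangle$. By flatness and Lemma \ref{lemB1}(ii), its quadratic variation is at most $C/p^2$. Apply the exponential martingale inequality on a $1/4$-net of the sphere with at most $9^p$ points. With probability tending to one, the first integral has norm at most $Cp^{-1/2}$ for all $t$. Gronwall's inequality then gives $\|D_1\|\le Cp^{-1/2}$.

Thus $R=R_1$ satisfies $\|R\|\le b$ and
\[
\|R^{-1}-\hat\cS(R)-A\|=\|\cS(M)-\hat\cS(R)\|\le Cp^{-1/2}+C\eta^2\le\eta
\]
with probability tending to one. If $P\succ0$, then $R_1\succ0$, since $R_t$ is continuous and invertible with $R_0=P^{-1}$.\qed

\pf{Proof of Theorem \ref{thm1}} Let $\Theta=\sqrt n\Pi_0$, $p=r+1$ and $d=k-r$. Apply Lemma \ref{lem1} to $(\Theta B,GB)$, so that $\rho=n^*/n$.

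\emph{Part (i).} Eventually $\rho\ge1+\epsilon$ for some $\epsilon>0$. Take $\hat H$ and $F$ from Lemma \ref{lem1}(ii). Define $\Delta(y)$ by \eqref{Delta} with $H=\hat H$ and the full $m\times k$ matrix $G$. Draw independent $y_1,\dots,y_d\sim N(0,I_p)$ and let $\Delta=\sum_l\Delta(y_l)$. Contiguity is transitive and is preserved by adding the same independent random matrix under both laws. Since $d\le K$, Proposition \ref{pro1} shows that the law of $\Theta-\Delta+G$ is contiguous to that of $\Theta+G$.

We next find $d$ approximate null vectors of $\Theta-\Delta$. Let $\Lambda_{iabc}=E[(GBF)_{ia}\hat H_{bc}]/(2\rho)$, so that
\[
(\Delta(y)BFz)_i=\sum_{a,b,c}\Lambda_{iabc}\,z_a(y_by_c-\delta_{bc})~.
\]
The covariance matrix of $\mathrm{vec}(GBF)$ has norm at most $K\|F\|^2$. By flatness and \eqref{foc},
\[
\|\Lambda\|_F^2\le K\|F\|^2E\|\hat H\|_F^2\le Cp\|F\|^2\le C\|F\|_F^2~.
\]
Now $y_a(y_by_c-\delta_{bc})=h_{abc}(y)+\delta_{ab}y_c+\delta_{ac}y_b$, where $h_{abc}$ is the Hermite polynomial of degree three. The linear terms contribute $E[GBF\hat H]y/\rho$ to $\Delta(y)BFy$, and this equals $\Theta BFy$ by \eqref{foc}. The cubic term has second moment at most $6\|\Lambda\|_F^2$. For $l'\ne l$, the vector $\Delta(y_{l'})BFy_l$ has second moment $2\|\Lambda\|_F^2$. Therefore the vectors $v_l=BFy_l/\|F\|_F$ satisfy
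\[
E\|(\Theta-\Delta)v_l\|^2\le C~.
\]
They are almost surely linearly independent. Their Gram matrix has mean $I_d$, and its entries have variance at most $2\|F\|^2/\|F\|_F^2\le C/p$. So the orthogonal projection $V$ onto their span satisfies $\|(\Theta-\Delta)V\|_F=O_P(1)$.

The matrix $\Theta'=(\Theta-\Delta)(I-V)$ has rank at most $k-d=r$. Since $\Omega_0\succeq I$, a shift of Frobenius norm at most $u$ has a likelihood ratio with second moment at most $e^{u^2}$. Conditioning on $y_1,\dots,y_d$, we get, for any Borel set $\mathcal B$,
\[
\Pr(\Theta'+G\in\mathcal B)\le\Pr(\|(\Theta-\Delta)V\|_F>u)+e^{u^2/2}\Pr(\Theta-\Delta+G\in\mathcal B)^{1/2}~.
\]
Hence the law of $\Theta'+G$, a mixture of null laws of $X$, is contiguous to the law of $X$ under the alternative. If level $\alpha$ tests had power tending to one along a subsequence, their rejection probabilities under the mixture would tend to one as well. This is impossible, as those probabilities are at most $\alpha$.

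\emph{Part (ii).} If $\rho\ge1/(16K)$, let $W$ be the minimizer in Lemma \ref{lem1}(ii). Otherwise let $W=W_0$. In that case $\rho_W\le8K\rho\le1/2$ and $\|\hat W\|^2=\|P^{-1}\|=1/\sigma_p(\Theta B)$. In both cases, eventually $\rho_W\le1-\epsilon$ for some $\epsilon>0$, and $\|\hat W\|^2\|P^{-1}\|\le C/p$.

Apply $\psi^+$ to $A_i=\sym(\hat WZ_iBP^{-1/2})$. The noise is flat, uniformly over $\Omega\preceq KI$. If $\rank(\Pi)\le r$, then $\Pi BP^{-1/2}x=0$ for some $x\ne0$, so $E[A]$ is not positive definite. By Proposition \ref{pro2}(i) the size tends to zero. Under $(\Pi_0,\Omega_0)$ we have $A=I+\hat H$. Lemma \ref{lemB1}(ii) gives, for $j\ge1$,
\[
\|\cS_{\hat H}^j(I)\|\le Cp^{-1/2}\|\cS_{\hat H}^{j-1}(I)\|_F\le C(1-\epsilon)^{j-1}~.
\]
By Proposition \ref{pro2}(ii) the power tends to one.\qed

\pf{Proof of Theorem \ref{thm2}} Let $\Theta=\sqrt n\Pi_0$ and $\rho=n^\circ/n$.

\emph{Part (i).} The matrix $A$ in Step 1 has flat noise when $\Omega\preceq KI$, and its mean $P$ is singular when $\Pi$ is. Proposition \ref{pro2}(i) gives the claim on size. Under the alternative, $\|P^{-1}\|\le\sqrt K$ and
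\[
\mathcal T(\diag(Y_1,Y_2))=\diag\big(E[G\Theta^{-1}Y_1\Theta^{-\top}G^\top],\ E[G^\top\Theta^{-\top}Y_2\Theta^{-1}G]\big)~.
\]
The first block map is a cyclic rearrangement of $R\mapsto\Theta^{-1}E[GRG^\top]\Theta^{-\top}$, and the second is its adjoint. Both therefore have spectral radius $\rho$. For $Y\succeq0$, the matrices $E[GYG^\top]$ and $E[G^\top YG]$ lie between $K^{-1}\tr(Y)I$ and $K\tr(Y)I$. So each block map has a Perron--Frobenius eigenvector between $I$ and $K^2I$. By monotonicity $\|\mathcal T^j(I)\|\le K^2\rho^j$, and Proposition \ref{pro2}(ii) applies.

\emph{Part (ii).} The matrix $\hat H=\Theta^{-1/2}G\Theta^{-1/2}$ is flat, and $\rho(\hat H)=\rho$ by similarity and Lemma \ref{lemB1}(i). That lemma also provides $R\succeq0$ with $\tr R=1$ and $\rho\Theta R\Theta=E[GRG]\preceq KI$. Let $F=R\Theta^{1/2}$. Then $E[GF\hat H]=\rho\Theta F$. Moreover $\Theta^{1/2}R\Theta^{1/2}\preceq(K/\rho)\Theta^{-1}$, so \eqref{Fb} holds with $P=\Theta$ and $p=k$. Thus \eqref{foc} holds.

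Now repeat the proof of Theorem \ref{thm1}(i) with $d=1$ and $B=I$. The matrix $\Delta$ is symmetric. In the last step use $\Theta'=(I-V)(\Theta-\Delta)(I-V)$, which is symmetric and singular. It differs from $\Theta-\Delta$ by a symmetric matrix of Frobenius norm at most $2\|(\Theta-\Delta)V\|_F$. The lower bound on the covariance is needed only for this shift, and it is assumed on symmetric matrices.\qed

\pf{Proof of Proposition \ref{pro3}} Both $n^*$ and $\lambda$ are homogeneous of degree $-2$ in $\Pi_0$. We may thus take $\sigma_k^2(\Pi_0)=k$ and apply Lemma \ref{lem1} with $\Theta=\Pi_0$. Then $n^*=\rho\ge1/(8K^2)$. Let $W,P,R$ be as in the proof of part (ii) of that lemma.

We have $E[GRG^\top]=\mathcal D(R)\succeq I$. By independence of the rows, the $i$th row of $\Xi=E[GRWG]$ is $(\Sigma_iRWe_i)^\top$, where $e_i$ is the $i$th coordinate vector. Hence $\|\Xi\|\le K\|RW\|_F\le K\|R\|^{1/2}\le Ck^{-1/2}$. The second equation in \eqref{eqs} is $\mathcal D(R)W^\top+\Xi=2\rho\Theta RP$, which gives
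\[
\Theta^\top W^\top=2\rho\,\mathcal V(R)^{-1}RP-\Theta^\top\mathcal D(R)^{-1}\Xi~.
\]
The last term has norm at most $C$. The eigenvalues of $R\mathcal V(R)^{-1}$ are real. If $x$ is a unit eigenvector with eigenvalue $\mu$, taking quadratic forms at $x$ gives $|1-2\rho\mu|\,x^\top Px\le C$. Since $x^\top Px\ge c\sqrt k$, every eigenvalue satisfies $2\rho\mu=1+O(k^{-1/2})$. Thus $\mathcal V(R)$ lies between $2\rho(1\pm Ck^{-1/2})R$. Iterating, by monotonicity and homogeneity, places $\lambda$ between $2\rho(1\pm Ck^{-1/2})$.\qed

\section{Auxiliary Lemmas}\label{appB}

Throughout, $H$ is a centered Gaussian symmetric $p\times p$ matrix with $p\ge2$, $\cS=\cS_H$, and $\Gamma_{abcd}=E[H_{ab}H_{cd}]$.

\begin{lem}\label{lemB1}
(i) $\cS$ is self-adjoint, and $\rho(H)=\max_{R\succeq0,\,R\ne0}\langle R,\cS(R)\rangle/\|R\|_F^2$. If $H$ is flat, then the following also hold.
\begin{itemize}
\item[(ii)] $\cS(xx^\top)\preceq(C/p)I$ for unit $x$, and $\|\cS(Y)\|\le Cp^{-1/2}\|Y\|_F\le C\|Y\|$ for symmetric $Y$.
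\item[(iii)] $\|\Gamma\|_F\le C$. Arranged as a $p\times p^3$ matrix, with any one index labelling rows, $\Gamma$ has operator norm at most $Cp^{-1/2}$.
\item[(iv)] For $b,\eta>0$, the set $\{\cS(R):R=R^\top,\|R\|\le b\}$ has an $\eta$-net in operator norm consisting of at most $\exp(Cb^2\eta^{-2}\log p)$ symmetric matrices.
\end{itemize}
\end{lem}

\pf{Proof} (i) Self-adjointness follows from the symmetry of $H$. If $Y=\sum_is_ia_ib_i^\top$ is a singular value decomposition, then
\[
|\langle Y,HYH\rangle|\le\tfrac12\sum_{i,j}s_is_j\{(a_i^\top Ha_j)^2+(b_i^\top Hb_j)^2\}=\tfrac12\langle R_1,HR_1H\rangle+\tfrac12\langle R_2,HR_2H\rangle~,
\]
where $R_1=(YY^\top)^{1/2}$ and $R_2=(Y^\top Y)^{1/2}$. Both have the same Frobenius norm as $Y$. Take expectations.

(ii) For unit $z$, we have $z^\top\cS(xx^\top)z=E(z^\top Hx)^2\le C/p$. Then use $x^\top\cS(Y)x=\langle Y,\cS(xx^\top)\rangle$.

(iii) As a $p^2\times p^2$ covariance matrix, $\Gamma$ has norm at most $C/p$, which gives the first claim. It also gives $\sum_{c,d}(\sum_ax_a\Gamma_{abcd})^2\le C/p^2$ for each $b$ and unit $x$. Sum over $b$. The other indices are treated by symmetry.

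(iv) The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states the following. For any seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp\{C(E|\gamma|)^2/u^2\}$ balls of $|\cdot|$-radius $u$, where $\gamma$ is standard normal. Use it on $p\times p$ matrices with $|Y|=\|\cS(Y)\|$ and $u=\eta/(b\sqrt p)$. A centered Gaussian $p\times p$ matrix $S$ satisfies
\[
(E\|S\|)^2\le2\log(2p)\max\{\|E[SS^\top]\|,\|E[S^\top S]\|\}
\]
(Tropp, 2015, Theorem 4.1.1). For $S=\cS(\gamma)$ the maximum is at most $C/p$ by (iii). Finally, replace each center by its symmetric part.\qed

\medskip
The next lemma identifies the exact constant in the norm of a matrix-valued quadratic form. Bounding such forms through matrix arrangements of their coefficients is standard; see Bandeira, Lucca, Nizi\'c-Nikolac and van Handel (2025).

\begin{lem}\label{lemB2}
Let $H$ be flat with $\rho=\rho(H)\ge1$, and let $y\sim N(0,I_p)$. Define the symmetric matrix $N_y$ by $(N_y)_{ab}=\sum_{c,d}\Gamma_{abcd}(y_cy_d-\delta_{cd})$. Then $E\|N_y\|_F^2\le C$, and $\Pr(\|N_y\|>2\rho(1+\epsilon))\to0$ as $p\to\infty$ for every $\epsilon>0$.
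\end{lem}

\pf{Proof} The first claim holds because $E\|N_y\|_F^2=2\|\Gamma\|_F^2$. Fix an even $q\ge4$. By Wick's formula, $E\tr(N_y^q)$ is a sum over pairings of the $2q$ indices carried by $y$, with no pair inside a single factor. Each term contracts $q$ copies of $\Gamma$ along a loopless $4$-regular multigraph. This graph consists of the $q$-cycle from the trace and the edges of the pairing.

Contracting two tensors over all their shared indices gives a tensor whose Frobenius norm is at most the product of theirs. Suppose two vertices are joined by exactly one or exactly three edges. By Lemma \ref{lemB1}(iii), contracting these two first gives a tensor of Frobenius norm at most $Cp^{-1/2}$. Adding the remaining vertices one at a time shows that the term is at most $C^qp^{-1/2}$ in absolute value.

In every other term, each pair of neighbors on the cycle is joined by exactly one pairing edge, and this uses all $2q$ indices. There are $2^q$ such pairings. Each contributes $\tr(\cS^q)$, because $\Gamma_{abcd}$ is the entry of $\cS$ in row $(a,c)$ and column $(b,d)$. Therefore
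\[
E\tr(N_y^q)=2^q\tr(\cS^q)+o(1)\le2^q\rho^{q-2}\|\Gamma\|_F^2+o(1)~.
\]
Markov's inequality gives $\limsup\Pr(\|N_y\|>2\rho(1+\epsilon))\le C(1+\epsilon)^{-q}$, with $C$ independent of $q$. Let $q\to\infty$.\qed

\begin{lem}\label{lemB3}
Let $H$ be flat, let $n>p$, and let $\hat\cS$ be given by Step 2. With probability at least $1-2e^{-p}$, $\|\hat\cS(Y)-\cS(Y)\|\le C\sqrt{p/n}\,\|Y\|$ for all symmetric $Y$.
\end{lem}

\pf{Proof} For unit $x$, $\hat\cS(xx^\top)$ is the sample covariance matrix of the Gaussian vectors $A_ix$. Their population covariance is $\cS(xx^\top)\preceq(C/p)I$. By the Gaussian sample covariance bound (Vershynin, 2018, Theorem 4.6.1), $\|(\hat\cS-\cS)(xx^\top)\|\le(C/p)\sqrt{p/n}$ with probability at least $1-2e^{-4p}$. On that event,
\[
|x^\top(\hat\cS-\cS)(Y)x|=|\langle Y,(\hat\cS-\cS)(xx^\top)\rangle|\le C\sqrt{p/n}\,\|Y\|
\]
for all $Y$. Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points.\qed

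\begin{lem}[Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.10]\label{lemB4}
Let $Y=J_0+\sum_{l\ge1}g_lJ_l$, with symmetric $p\times p$ coefficients and independent standard normal $g_l$. Let $\sigma^2=\|\sum_{l\ge1}J_l^2\|$, and let $v^2$ be the norm of the covariance matrix of $\mathrm{vec}(Y)$. Let $L=\sum_{l\ge1}J_l\otimes\ell_l$, where the $\ell_l$ are the creation operators on the full Fock space, so that $\ell_l^*\ell_{l'}=\delta_{ll'}$. Identify a matrix $J$ with $J\otimes1$. For $u\ge0$, with probability at least $1-e^{-u^2}$, every eigenvalue of $Y$ is within
\[
C\{(v\sigma)^{1/2}(\log p)^{3/4}+vu\}
\]
of the spectrum of the free model $J_0+L+L^*$, where $C$ is universal.
\end{lem}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ajanki, O., Erd\H os, L. and Kr\"uger, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probability Theory and Related Fields} 173.

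Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Annals of Mathematical Statistics} 22.

Arizmendi, O., Tarrago, P. and Vargas, C. (2020). Subordination methods for free deconvolution. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 56.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae} 234.

Bandeira, A. S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Bandeira, A. S., Lucca, K., Nizi\'c-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. \emph{Proceedings of STOC}.

Berman, A. and Plemmons, R. J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

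Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. \emph{Quantitative Economics} 10. arXiv:1812.02337.

Chevreuil, A. and Loubaton, P. (2018). On the detection of low rank matrices in the high-dimensional regime. arXiv:1804.04851.

Cragg, J. G. and Donald, S. G. (1997). Inferring the rank of a matrix. \emph{Journal of Econometrics} 76.

Cui, S., Li, D., Li, R. and Xue, L. (2024). Hypothesis testing for high-dimensional matrix-valued data. arXiv:2412.07987.

De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. Preprint.

Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. \emph{Quantitative Economics} 10.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborov\'a, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

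Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional critical values for a more powerful subvector Anderson--Rubin test. arXiv:2601.17843.

Kleibergen, F. and Paap, R. (2006). Generalized reduced rank tests using the singular value decomposition. \emph{Journal of Econometrics} 133.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{American Journal of Mathematics} 121.

Montanari, A., Reichman, D. and Zeitouni, O. (2017). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{IEEE Transactions on Information Theory} 63.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Annals of Statistics} 46.

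Robin, J.-M. and Smith, R. J. (2000). Tests of rank. \emph{Econometric Theory} 16.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electronic Communications in Probability} 24.

\endgroup
\end{document}
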